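\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pin}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Monotone Index Policies for Server Allocation in Content Delivery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Markovian server cluster of Pattathil, Borkar and Kasbekar at load at most $1-\eps$. We compare the optimal policy with the best index policy, allowing arbitrary indices that are non-decreasing in the queue length, with ties broken in a fixed order. For a fixed cluster, the worst ratio of the two costs, over all arrival rates and linear holding costs, obeys a dichotomy. It is $\Omega(1/\sqrt{\eps\log(1/\eps)})$ if the file placement contains a pattern that we call a bridge, and $O(\log(1/\eps))$ otherwise. On a cluster with two identical servers and three files it is $\eps^{-1/2}$ up to logarithmic factors.
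\end{abstract}

\section{Introduction}

A Content Delivery Network (CDN) answers requests for large files from clusters of servers placed near its users. Within a cluster a file may be kept on several servers, and under \emph{resource pooling} these can transmit parts of one request simultaneously \cite{SdV}. Each server must then decide which of its files to work on. Pattathil, Borkar and Kasbekar \cite{PBK} formulated this as an average cost Markov decision process with Poisson requests and exponential file sizes. They proved a Whittle-like indexability result and derived a distributed rule from it. Each file sends its servers an index computed from its own queue length, and each server gives its whole capacity to the file with the best index. The rule does well in their simulations, but it comes with no performance guarantee.

In this paper we ask how much could be gained by choosing better indices. We allow any indices that are non-decreasing in the queue length, with ties broken in a fixed order. They may differ from server to server and may be tuned with full knowledge of the instance. We fix the cluster, meaning the placement and the server capacities, and take the worst case over arrival rates with load at most $1-\eps$ and over holding costs. All constants depend on the cluster.

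The answer depends on whether some file is a \emph{bridge}, in the sense defined in Section~\ref{sec:model}. The simplest example is the W cluster: two servers, each storing one file of its own, and a third file stored on both. Writing $\ell=\log(1/\eps)$, we prove the following.
\begin{enumerate}
\item If there is a bridge, then for suitable rates and linear costs \emph{every} index policy costs $\Omega(1/\sqrt{\eps\ell})$ times the optimum. For suitable strictly convex costs the factor is $\Omega(1/(\eps\ell))$ (Theorem~\ref{thm:lower}). This applies to the ring of ten servers used in \cite{PBK}, with rates and costs other than the ones simulated there.
\item If there is no bridge, then for all rates and linear costs some index policy is within a factor $O(\ell)$ of the optimum (Theorem~\ref{thm:upper}).
\item For linear costs the lower bound is sharp up to logarithms in two senses. If there is a bridge and all nonzero arrival rates are required to be at least $\delta\ge\sqrt{\eps\ell}$, the worst ratio lies between $\Omega(1/\delta)$ and $O(\ell/\delta)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). On the W cluster with identical servers it is $O(\ell/\sqrt\eps)$ with no lower limit on the rates (Theorem~\ref{thm:W}).
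\end{enumerate}

The obstruction is easiest to see in the W cluster. Suppose that the shared file is rarely requested but urgent, and that the first server can afford only a small share of its traffic. That server must often pass over a lone request for the shared file. Under an index policy it does so for long stretches of time, because its own queue moves slowly. During those stretches the second server must either take nearly all the shared traffic and become overloaded, or leave an urgent request waiting. The policy against which we prove the lower bound is itself distributed. It escapes the dilemma by giving the shared file a \emph{fraction} of a server's capacity.

We now turn to earlier work. In \cite{Weber}, Whittle's policy \cite{Whittle} is shown to be asymptotically optimal for many identical arms under a global attractor condition. In \cite{GMS}, it is shown to be an arbitrarily poor approximation for a machine replenishment problem. In \cite{KAJS}, the $c\mu$ rule is shown to be unstable in some parallel server systems that can be stabilized. Each of these results concerns one particular index.

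In \cite{BW}, a threshold policy is proved asymptotically optimal in heavy traffic for a two-server system with linear costs. In \cite{MS}, the generalized $c\mu$ rule, which is an index policy, is proved asymptotically optimal for a class of convex costs under complete resource pooling. Both works fix the costs and the limiting rates before passing to the limit. The W network is studied in \cite{SVK}, and \cite{SV} establishes optimality of a $c\mu$ rule that favours the dedicated classes. In our instances it is the shared class that is the most expensive.

In \cite{YXT} and \cite{ABL}, examples are given, for deadline scheduling and for service recommendation, in which no index policy is exactly optimal. The lower bound nearest in kind to ours is that of Okechukwu \cite{Oke}. It shows that every rule which allocates balls to bins on an $n$-cycle monotonically in the difference of two adjacent loads has gap $\Omega(\sqrt n)$. There the loss comes from the size of the graph, whereas ours occurs with two servers. We know of no earlier bound on the approximation ratio of the best index policy in the model of \cite{PBK}.

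Several of our tools are standard. These are occupation measures \cite{Borkar}, the submodular structure of the capacity region \cite{SdV}, steady state drift identities \cite{ES}, logarithmic safety stocks \cite{BW}, and the weighted longest queue rule, which is a MaxWeight rule \cite{Stolyar}.

The paper is organized as follows. Section~\ref{sec:model} gives the model and Section~\ref{sec:struct} some structural lemmas. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} constructs and analyzes an index policy for a general cluster. Section~\ref{sec:W} treats the W cluster, and Section~\ref{sec:conc} concludes.

We end this section by recalling the index of \cite{PBK}. For a file $i$ and one of its servers $j$, freeze the other servers of $i$ at full rate and charge a price for the use of $j$. The optimal policy for this single queue uses $j$ above a threshold, and the threshold is monotone in the price. The index at queue length $x$ is the price at which using $j$ and not using it are equally good. With this sign convention, opposite to that of \cite{PBK}, it is non-decreasing in $x$ and the largest index is served. With ties broken in a fixed order, their policy therefore belongs to the class studied here.

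\section{Model and problem formulation}\label{sec:model}

A \emph{cluster} consists of a set $F$ of $N$ files, a set $S$ of $M$ servers with capacities $\mu_j>0$, and for each file $i$ a nonempty set $S_i$ of servers that store it. Let $F_j$ be the set of files on server $j$, and let $S_A=\bigcup_{i\in A}S_i$ for $A\subseteq F$. For a vector $z$ we write $z(A)=\sum_{i\in A}z_i$. We choose the unit of time so that $\mu(S)=1$, and put $\mu_*=\min_j\mu_j$. The letters $c,C$, with or without subscripts, denote positive constants that depend only on the cluster.

Requests for the files arrive as independent Poisson processes with rates $\Lambda_i\ge0$ and have exponential sizes of mean one. Let $X_i(t)$ be the number of requests for file $i$ in the system, with $X(0)=0$. A policy chooses non-anticipating rates $\xi_{ij}(t)\ge0$, $j\in S_i$, with $\sum_{i\in F_j}\xi_{ij}\le\mu_j$ and with $\xi_{ij}=0$ when $X_i=0$. Writing $\xi_i=\sum_j\xi_{ij}$, the controlled generator is
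\[
\LL g(x)=\sum_i\Lambda_i\big(g(x+e_i)-g(x)\big)+\sum_i\xi_i\big(g(x-e_i)-g(x)\big).
\]
Put $\Eb g=\limsup_{T\to\infty}\frac1T\int_0^T\E g(X(t))\,dt$ and $q_i=\Eb X_i$. The cost of the policy is $J=\Eb\sum_if_i(X_i)$, where the $f_i$ are increasing and convex with $f_i(0)=0$. The costs are \emph{linear} if each $f_i(x)$ is a positive multiple of $x$.

\medskip\noindent\textbf{Load Assumption:} For some $\eps\in(0,1/2]$ we have $\Lambda(A)\le(1-\eps)\mu(S_A)$ for all $A\subseteq F$. Throughout, $\ell=\log(1/\eps)$.

\medskip
The total jump rate is then at most $2$. By Dynkin's formula, for $g,g_1,g_2\ge0$ of polynomial growth,
\begin{equation}\label{eq:drift}
\LL g\le g_1-g_2\quad\Longrightarrow\quad\Eb g_2\le\Eb g_1 .
\end{equation}
The \emph{slack} of a set of files is $\sigma(A)=\mu(S_A)-\Lambda(A)\ge0$. It satisfies
\begin{equation}\label{eq:submod}
\sigma(A)+\sigma(B)=\sigma(A\cup B)+\sigma(A\cap B)+\mu\big((S_A\cap S_B)\setminus S_{A\cap B}\big).
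\end{equation}
In particular, the slack of a union or of an intersection is at most the sum of the slacks.

\medskip\noindent\textbf{Index policies.} An \emph{index policy} is given by non-decreasing functions $W_{ij}:\{1,2,\dots\}\to[-\infty,\infty]$, $j\in S_i$. Server $j$ works at full rate on the nonempty queue $i\in F_j$ with the largest $W_{ij}(X_i)$, breaking ties by a fixed order on $F_j$.

Let $J^{\rm ind}$ and $J^*$ be the infima of the cost over index policies and over all policies. For $0\le\delta\le\mu_*/2$ define
\[
R(\eps,\delta)=\sup\,J^{\rm ind}/J^*.
\]
The supremum is over all linear costs and all $\Lambda\ne0$ that satisfy the Load Assumption and have no entry in $(0,\delta)$. The case $\delta=0$ places no lower limit on the rates.

\medskip\noindent\textbf{Bridges.} A file $r$ is a \emph{bridge} if there are $A,B\subseteq F$ such that
\[
S_A\cap S_B=S_{A\cap B},\qquad S_r\subseteq S_A\cup S_B,\qquad S_r\not\subseteq S_A,\qquad S_r\not\subseteq S_B .
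\]
This is a property of the placement alone. In the W cluster, $S_a=\{1\}$, $S_b=\{2\}$ and $S_r=\{1,2\}$, and $r$ is the only bridge. In a ring, where file $i$ is stored on servers $i$ and $i+1$ modulo $M$, every file is a bridge if $M\ge4$ and none is if $M=3$. There is no bridge if the sets $S_i$ are totally ordered by inclusion, or if every file has a server that stores nothing else.

\section{Structural Properties of the Queues and the Placement}\label{sec:struct}

Consider any policy for which all the $q_i$ are finite. The time averages of the law of $(X(t),\xi(t))$ are tight. In this section and in Lemma~\ref{lem:dilemma}, $\PP$ and $\E$ refer to any one of their limit points. Then $\E X_i\le q_i$ and $\E\sum_if_i(X_i)\le J$, and Dynkin's formula gives $\E\LL g=0$ for every bounded $g$.

\begin{lemma}\label{lem:balance}
For $A\subseteq F$ and integers $m\ge0$,
\begin{align}
\E[\xi(A);\,X(A)=m+1]&=\Lambda(A)\,\PP(X(A)=m),\label{eq:cross}\\
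\Lambda(A)\,\PP(X(A)=m)&\le\E|\xi(A)-\Lambda(A)|\le2\sigma(A).\label{eq:atoms}
\end{align}
Moreover $\E\xi(A)=\Lambda(A)$, and $\Lambda_i\le q_i$ for every $i$.
\end{lemma}

\begin{proof}
Taking $g=\one\{x(A)\le m\}$ gives (\ref{eq:cross}). Summing over $m$ gives $\E\xi(A)=\Lambda(A)$, and so $\Lambda_i\le\PP(X_i>0)\le q_i$. Summing (\ref{eq:cross}) over the levels below $m$ gives
\[
\Lambda(A)\PP(X(A)=m)=\E[\Lambda(A)-\xi(A);\,X(A)\le m],
\]
which proves the first inequality. The second holds because $\mu(S_A)-\xi(A)$ is nonnegative with mean $\sigma(A)$.
\end{proof}

The next lemma says that between two nested sets of small slack there must be a long queue.

\begin{lemma}\label{lem:long}
There are $c_0,c_1$ with the following property. If $A\subset B$, $S_A\ne S_B$ and $\sigma(A),\sigma(B)\le\kappa\le c_0$, then some $k\in B\setminus A$ has $q_k\ge c_1/\kappa$ and $\Lambda_kq_k\ge1$.
\end{lemma}

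\begin{proof}
Put $d_t=4\kappa(1+16N/\mu_*)^t$, and choose $c_0$ so that $d_N\le\mu_*/4$. We construct decreasing sets $U_t$ with
\[
\E|\xi(U_t)-\Lambda(U_t)|\le d_t,\qquad\Lambda(U_t)\ge\mu_*-d_t .
\]
The set $U_0=B\setminus A$ qualifies, by (\ref{eq:atoms}) for $A$ and $B$ and because $\mu(S_B)-\mu(S_A)\ge\mu_*$.

Given $U_t$, by (\ref{eq:atoms}) every atom of $X(U_t)$ is at most $h=2d_t/\mu_*\le1/2$. A nonnegative integer variable with this property has mean at least $1/(2h)-1/2\ge1/(4h)$. Hence some $k\in U_t$ has $q_k\ge\mu_*/(8Nd_t)$. If $\Lambda_kq_k\ge1$ we are done. Otherwise $\Lambda_k\le8Nd_t/\mu_*$, so $d_t+2\Lambda_k\le d_{t+1}$ and $U_{t+1}=U_t\setminus\{k\}$ qualifies. Since $\Lambda(U_t)>0$ for $t\le N$, the procedure stops before the set is exhausted.
\end{proof}

The last two lemmas describe the files that are bridges and those that are not.

\begin{lemma}\label{lem:bridge}
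If $r$ is a bridge, there are files $a,b$ and a set $D\subseteq F$ with the following property. The server sets
\[
Z=S_D,\qquad P=S_a\setminus Z,\qquad Q=S_b\setminus Z
\]
are disjoint, their union contains $S_r$, and both $P$ and $Q$ meet $S_r$.
\end{lemma}

\begin{proof}
Let $A,B$ be as in the definition. Choose $D\supseteq A\cap B$ maximal such that $S_r\setminus S_D$ meets both $S_A$ and $S_B$; the set $A\cap B$ itself has this property. Since $S_A\cap S_B\subseteq Z$, the set $S_r\setminus Z$ is the disjoint union of its part in $S_A$ and its part in $S_B$. Take $a\in A$ stored on a server of the first part. Then $a\notin D$, and adding $a$ to $D$ leaves the second part unchanged. By maximality, $S_a$ contains the whole first part. Choose $b\in B$ in the same way. Finally $S_a\cap S_b\subseteq Z$, so $P\cap Q=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:owner}
Let $\lambda=\mu_*/(2M)$. If $r$ is not a bridge, there is a server $o(r)\in S_r$ such that every $A$ with $\sigma(A)\le\lambda$ and $o(r)\in S_A$ satisfies $S_r\subseteq S_A$.
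\end{lemma}

\begin{proof}
Otherwise $S_r$ is covered by sets $S_{A'}$ with $\sigma(A')\le\lambda$, none of which contains $S_r$. A minimal such cover has between $2$ and $M$ members. Let $A$ be one of its sets $A'$, and let $B$ be the union of the others. Then $S_r\subseteq S_A\cup S_B$, and neither $S_A$ nor $S_B$ contains $S_r$. Also $\sigma(A)+\sigma(B)\le M\lambda<\mu_*$, so (\ref{eq:submod}) forces $S_A\cap S_B=S_{A\cap B}$. Thus $r$ is a bridge, a contradiction.
\end{proof}

\section{A Lower Bound for All Index Policies}\label{sec:lower}

Let $r$ be a bridge and take $a,b,D,Z,P,Q$ from Lemma~\ref{lem:bridge}. The files $a,b,r$ are distinct and lie outside $D$. In the W cluster, $D$ and $Z$ are empty and $P,Q$ are the two servers. Put $p=\mu_*/16$ and, for small $\delta>0$,
\[
\Lambda_r=\delta,\qquad\Lambda_a=(1-\eps)\mu(P)-p\delta,\qquad\Lambda_b=(1-\eps)\mu(Q)-(1-p)\delta .
\]
For $i\in D$ put $\Lambda_i=(1-\eps)\sum_{j\in S_i}\mu_j/|F_j\cap D|$, and give all remaining files rate zero.

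Fix $j_a\in P\cap S_r$ and $j_b\in Q\cap S_r$. Send $p\delta$ of the traffic of $r$ to $j_a$ and the rest to $j_b$. The traffic of $a$, $b$ and $D$ can then be spread over $P$, $Q$ and $Z$ so that each of these servers $j$ carries exactly $(1-\eps)\mu_j$. Hence the Load Assumption holds. We write
\[
U=X_b+X_r,\qquad Y=X_a+X_b+X_r,
\]
and use $\Lambda_U,\xi_U,\Lambda_Y,\xi_Y$ for the corresponding total rates.

\begin{lemma}\label{lem:dilemma}
There is $\eta>0$, depending only on the cluster, such that if $\delta\le\eta$ and $\eps\le\eta\delta$, then every index policy with finite mean queue lengths has
\[
\E X_r\ge\eta\qquad\text{or}\qquad\E X_b\ge\eta/\eps .
\]
\end{lemma}

\begin{proof}
Suppose that both inequalities fail. We obtain a contradiction for small $\eta$; the constants below do not depend on $\eta$.

Let $\zeta$ be the total rate at which $Z$ serves $a$, $b$ and $r$. Then $\E\zeta\le\mu(Z)-\Lambda(D)=\eps\mu(Z)$. Both $D$ and $D\cup\{a,b,r\}$ have slack at most $\eps$, and $\Lambda_Y\ge\mu_*$. So (\ref{eq:atoms}) gives
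\begin{equation}\label{eq:Y}
\E|\xi_Y-\Lambda_Y|\le4\eps,\qquad\PP(Y=y)\le4\eps/\mu_*\quad\text{for all }y .
\end{equation}
The only queues that can be nonempty at a server of $P$ are $a$ and $r$. Since the indices of $a$ are monotone, there is $\theta\in\{1,2,\dots,\infty\}$ such that, whenever $X_r=1$,
\begin{equation}\label{eq:T}
\begin{aligned}
&\text{some server of $P$ serves $r$ at full rate if $X_a<\theta$,}\\
&\text{no server of $P$ serves $r$ if $X_a>\theta$.}
\end{aligned}
\end{equation}

\noindent\textbf{Step 1: $X_a$ is often at least $\theta$.} The mean rate at which $P$ serves $r$ is at most
\[
\mu(P)-\Lambda_a+\E\zeta\le p\delta+\eps\le2p\delta .
\]
By (\ref{eq:T}), the set of states $G=\{X_r=1,\,X_a<\theta\}$ therefore has probability at most $2p\delta/\mu_*=\delta/8$. The probability flux into $G$ is at least $\delta\,\PP(X_r=0,X_a<\theta)$. It equals the flux out of $G$, which is at most $2\PP(G)$. Hence $\PP(X_r=0,X_a<\theta)\le1/4$, and
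\[
\PP(X_a\ge\theta)\ge3/4-\eta .
\]
In particular $\theta$ is finite.

\medskip\noindent\textbf{Step 2: $X_a$ is often far above $\theta$.} Let $k=\lfloor\mu_*/(64\eps)\rfloor$. As $\eps\le\eta^2$, we have $k\ge c/\eps$. By (\ref{eq:Y}), $\PP(\theta\le Y<\theta+2k)\le1/8$. Choose an integer $m\in[k/2,k]$ with $\PP(U=m)\le2/k$. Since $\E U\le2\eta/\eps$, Markov's inequality gives $\PP(U\ge m)\le C\eta$. For small $\eta$ it follows that
\begin{equation}\label{eq:half}
\PP(Y\ge\theta+2k,\;U<m)\ge1/2 .
\end{equation}

\noindent\textbf{Step 3: in these states $Q$ is overloaded.} Consider the bounded functions
\[
g=\min\{(Y-\theta-k)^+/k,\,1\},\qquad h=\min\{U,m\}.
\]
A jump changes $g$ by at most $1/k$ and $h$ by at most $1$. Therefore $|\LL(gh)-g\LL h-h\LL g|\le2/k$. Also
\[
|\LL g|\le\frac1k\Big(|\xi_Y-\Lambda_Y|+\one\big\{Y\in\{\theta+k,\theta+2k\}\big\}\Big).
\]
Since $h\le k$, (\ref{eq:Y}) gives $\E|h\LL g|\le C\eps$. Now $\E\LL(gh)=0$ yields $\E[g\LL h]\le C\eps$. We have
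\[
\LL h=(\Lambda_U-\xi_U)\one\{U<m\}-\xi_U\one\{U=m\},
\]
so the choice of $m$ gives
\begin{equation}\label{eq:small}
\E[\,g\,(\Lambda_U-\xi_U);\,U<m]\le C\eps .
\end{equation}
If $g>0$ and $U<m$, then $X_a>\theta$. In such a state (\ref{eq:T}) implies
\[
\xi_U\le\mu(Q)+\zeta+\xi_r\one\{X_r\ge2\}.
\]
Here $\Lambda_U-\mu(Q)\ge p\delta-\eps\ge p\delta/2$. By (\ref{eq:cross}), $\E[\xi_r;X_r\ge2]=\delta\,\PP(X_r\ge1)\le\eta\delta$. Using (\ref{eq:half}), the left side of (\ref{eq:small}) is at least $p\delta/4-\eps-\eta\delta$. Thus $p\delta/4\le C\eta\delta$, which is false for small $\eta$.
\end{proof}

\noindent\textbf{Note:} The proof uses nothing about the policy except (\ref{eq:T}). The servers outside $P$ may follow any rule, even a centralized one. If the indices of $a$ are strictly increasing, ties may be resolved in any manner.

\medskip
We compare index policies with the following \emph{splitting policy}, which has an integer parameter $n\ge1$.

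\medskip
\emph{While $X_r>0$, server $j_a$ serves $r$ at rate $p\mu_*/2$, and server $j_b$ serves $r$ at rate $(1-p/2)\mu_*$ if $X_b<n$ and not at all if $X_b\ge n$. The remaining capacity of $P$ is offered to $a$, and that of $Q$ to $b$. Each server of $Z$ offers equal fixed shares of its capacity to its files in $D$.}

\medskip
Under this policy each server looks only at the queues of files that it stores.

\begin{lemma}\label{lem:split}
After decreasing $\eta$ if necessary, there is $C_1$ such that for $\delta\le\eta$, $\eps\le\eta\delta$ and $n=\lceil C_1\ell/\delta\rceil$, the splitting policy satisfies
\[
q_r\le C\delta,\qquad q_b\le C\ell/\delta,\qquad\Eb(X_b-2n)^+\le C,\qquad q_i\le C\eps^{-3}\ \text{ for all }i .
\]
\end{lemma}

\begin{proof}
The queues of $D$ are $M/M/1$ queues of load $1-\eps$. Queue $r$ is dominated by an $M/M/1$ queue with service rate $p\mu_*/2\ge2\delta$, so $q_r\le C\delta$. When $X_b\ge n$, file $b$ receives all of $\mu(Q)$. Hence $(X_b-n+1)^+$ is dominated by an $M/M/1$ queue of load at most $1-\delta/2$. For $C_1\ge2$ this gives $q_b\le n+2/\delta$ and $\Eb(X_b-2n)^+\le(2/\delta)e^{-\delta n/2}\le2$.

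It remains to bound $q_a$. Let $\iota$ be the unused capacity of $Q$, which vanishes unless $X_b=0$. Let
\[
H=X_b+(1-3p/4)\one\{X_r>0\}.
\]
Suppose that $X_b<n$. If $X_r=0$, then $\LL H=\iota-\eps\mu(Q)+p\delta/4$. If $X_r>0$, then
\[
\LL H\ge\iota+\Lambda_b-\mu(Q)+(1-p/2)\mu_*-(1-3p/4)\mu_*\ge\iota-\eps-\delta+p\mu_*/4 .
\]
For small $\eta$ we get $\LL H\ge\iota+p\delta/8$ in both cases. Put $z=p\delta/16$. The jumps of $H$ are at most $1$, and $H\le1$ whenever $\iota>0$. So for $X_b<n$,
\[
\LL e^{-zH}\le e^{-zH}(-z\LL H+2z^2)\le-z\iota e^{-zH}\le-z\iota/2 .
\]
For $X_b\ge n$ we have $\iota=0$ and $\LL e^{-zH}\le4ze^{-zn}$.

Choose $C_1$ so that $8e^{-zn}\le\eps\mu_*$, and put $V=Y+(2/z)e^{-zH}$. Since $\LL Y\le-2\eps\mu_*+\iota+\one\{X_a=0\}$, we obtain
\[
\LL V\le-\eps\mu_*+\one\{X_a=0\}.
\]
The jumps of $V$ are at most $3$, and $V\le U+2/z$ when $X_a=0$. Hence
\[
\LL V^2\le-2\eps\mu_*V+2(U+2/z)+18 .
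\]
By (\ref{eq:drift}), $q_a\le\Eb V\le C\ell/(\delta\eps)\le C\eps^{-3}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that the cluster has a bridge.
\begin{enumerate}
\item[(a)] For all $\eps\in(0,1/2]$ and $\delta\in[0,\mu_*/2]$,
\[
R(\eps,\delta)\ge\frac{c}{\max\{\delta,\sqrt{\eps\ell}\}} .
\]
\item[(b)] For all sufficiently small $\eps$ there are rates satisfying the Load Assumption, and increasing strictly convex costs, for which $J^*<\infty$ and $J^{\rm ind}\ge cJ^*/(\eps\ell)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $R$ is non-increasing in $\delta$ and at least $1$. So it suffices to treat $\sqrt{\eps\ell}\le\delta\le\eta$. For small $\eta$ this implies that $\ell\ge1$, that $\eps\le\eta\delta$, and that all nonzero rates of our instance are at least $\delta$. Take
\[
f_r(x)=x/\delta,\qquad f_b(x)=\delta x/\ell,\qquad f_i(x)=\eps^3x\quad(i\ne b,r).
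\]
By Lemma~\ref{lem:split}, $J^*\le C$. An index policy with an infinite mean queue length has infinite cost. By Lemma~\ref{lem:dilemma}, every other index policy costs at least $\eta\min\{1/\delta,\,\delta/(\eps\ell)\}=\eta/\delta$.

(b) Take $\delta=C'\eps\ell$, with $C'$ so large that $\eps\le\eta\delta$ and $2n\le\eta/(2\eps)$ for all small $\eps$. Use the same costs, except that $f_b(x)=(x-2n)^++\eps^3x$. Again $J^*\le C$, while $J^{\rm ind}\ge\min\{\eta/\delta,\,\eta/(2\eps)\}\ge c/(\eps\ell)$. Finally, replace $x$ in each linear term by $2x-1+2^{-x}$. This function is increasing, strictly convex and between $x$ and $2x$, so no cost changes by more than a factor of two.
\end{proof}

\section{An Upper Bound for the Best Index Policy}\label{sec:upper}

Lemma~\ref{lem:dilemma} shows that an index policy may have to keep a constant number of requests waiting at a bridge, however rarely the bridge is requested. We now show that, up to a factor $C\ell$, this is the only loss.

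Fix any cluster, any rates satisfying the Load Assumption, and any \emph{reference policy} with finite mean queue lengths. In this section $q_i$ always refers to the reference policy.

\subsection{Proposed Policy}

With $\lambda$ as in Lemma~\ref{lem:owner}, call a file $r$ \emph{pinned} if it is not a bridge and $q_r\le\lambda/(2N)$. The server $o(r)$ is its \emph{owner}. Let $\Pin$ be the set of pinned files and let $\HH=F\setminus\Pin$. For $i\in\HH$ put
\[
\beta_i=\min\{1+q_i,\,1/\eps\},
\]
and label $\HH=\{1,\dots,n\}$ so that $\beta_1\ge\dots\ge\beta_n$. Define
\[
\gamma=3^{-N}/10,\qquad L=K_2\ell,\qquad w_i=K_1L\beta_i(N/\gamma)^{n-i}.
\]
The large constants $K_1$ and $K_2$ depend only on the cluster and will be chosen in this order. We may assume $L\ge8$. The weights satisfy
\begin{equation}\label{eq:sep}
\sum_{k>i}w_k\le\gamma w_i .
\end{equation}

\emph{A pinned file has index $+\infty$ at its owner and $-\infty$ at its other servers. A file $i\in\HH$ has index $X_i/w_i$ at each of its servers.}

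\subsection{Analysis of the Proposed Policy}

The analysis has three parts. We find for each file of $\HH$ a place to which its fluctuations can be passed on. We use this to subtract the fluctuations from the queue lengths. We then show that what remains cannot leave a slowly shrinking polytope.

By Lemma~\ref{lem:balance}, $\Lambda(\Pin)\le\lambda/2$. Let $\mu'_j\ge\mu_j/2$ be $\mu_j$ minus the total arrival rate of the files owned by $j$. For $A\subseteq\HH$ put
\[
\bar A=A\cup\{r\in\Pin:o(r)\in S_A\},\qquad\sigma'(A)=\mu'(S_A)-\Lambda(A)=\mu(S_A)-\Lambda(\bar A).
\]
If $\sigma'(A)\le\lambda/2$, then $\sigma(A)\le\lambda$. So Lemma~\ref{lem:owner} gives
\begin{equation}\label{eq:closure}
\sigma'(A)\le\lambda/2\quad\Longrightarrow\quad S_{\bar A}=S_A\ \text{ and }\ \sigma'(A)=\sigma(\bar A).
\end{equation}
Consequently $\sigma'(A)\ge\lambda\eps$ for every nonempty $A\subseteq\HH$. Identity (\ref{eq:submod}) also holds for $\sigma'$ and $\mu'$.

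Let $c_2=\mu_*/(2N+2)$. Call $i\in\HH$ \emph{thick} if $\Lambda_i(1+q_i)\ge c_2$, and \emph{thin} otherwise. We use an extra symbol $0$ for unused capacity. A set $A\subseteq\HH$ \emph{separates} two elements of $\HH\cup\{0\}$ if it contains exactly one of them.

\begin{lemma}\label{lem:forest}
One can assign to each server $j$ an element $k(j)$, and to each $i\in\HH$ a parent $p(i)$, each equal to $0$ or to a thick file, so that the following hold for all $A\subseteq\HH$.
\begin{enumerate}
\item[(i)] If $k(j)\in A$, then $j\in S_A$. If $j\in S_A$ and $k(j)\notin A$, then $\sigma'(A)\ge c$.
\item[(ii)] If $i$ is thin and $A$ separates $i$ and $p(i)$, then $\sigma'(A)\ge c\Lambda_i$.
\item[(iii)] If $i$ is thick, then $p(i)=0$ or $\beta_{p(i)}>\beta_i$. If moreover $A$ separates $i$ and $p(i)$, then $\sigma'(A)\ge c/\beta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sigma'\ge0$, the max-flow min-cut theorem gives $s_{ij}\ge0$ for $i\in\HH$, vanishing for $j\notin S_i$, with $\sum_js_{ij}=\Lambda_i$ and $s_{0j}:=\mu'_j-\sum_{i\in\HH}s_{ij}\ge0$. Then
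\[
\sigma'(A)=\sum_{j\in S_A}\ \sum_{i\in(\HH\cup\{0\})\setminus A}s_{ij}.
\]
Choose $k(j)$ with $s_{k(j)j}\ge\mu'_j/(N+1)\ge c_2$. It is either $0$ or a thick file stored on $j$, and (i) follows.

For thin $i$, choose $j\in S_i$ with $s_{ij}\ge\Lambda_i/M$ and put $p(i)=k(j)$. If $A$ separates $i$ and $p(i)$, then $j\in S_A$, and the sum above contains $s_{ij}$ or $s_{k(j)j}$. This gives (ii).

For (iii), choose $c_3$ with $2^Nc_3<\min\{\lambda/2,c_0,c_1,c_2\}$. Given a thick $i$, let $\mathcal T$ be the family of sets $A\subseteq\HH$ with $\sigma'(A)<c_3/\beta_i$. We need a parent that no member of $\mathcal T$ separates from $i$. If no member contains $i$, take $p(i)=0$.

Otherwise $\lambda\eps<c_3/\beta_i$, so $\beta_i=1+q_i<1/\eps$. Let $B$ be the intersection of the members of $\mathcal T$ that contain $i$. Let $A$ be the intersection of $B$ with the union of the other members. Then $i\in B\setminus A$, and no member of $\mathcal T$ separates two files of $B\setminus A$. By (\ref{eq:submod}), both $\sigma'(A)$ and $\sigma'(B)$ are at most $\kappa=2^Nc_3/\beta_i$.

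If $S_A=S_B$, then $\Lambda_i\le\sigma'(A)-\sigma'(B)\le\kappa$, which contradicts $\Lambda_i\ge c_2/\beta_i$. So by (\ref{eq:closure}), Lemma~\ref{lem:long} applies to $\bar A\subset\bar B$. It gives $k\in\bar B\setminus\bar A$ with $q_k\ge c_1/\kappa>\beta_i\ge1$ and $\Lambda_kq_k\ge1$. This file is not pinned, so it lies in $B\setminus A$. It is thick, and $\beta_k>\beta_i$. Take $p(i)=k$.
\end{proof}

Construct the system under the proposed policy from $N+M$ independent Poisson processes. These are the arrival processes and, for each server $j$, a clock of rate $\mu_j$. A ring of the clock completes a request of the file that $j$ is serving, if any. For $I=(s,t]$ write $\psi[I]=\psi(t)-\psi(s)$.

Fix a horizon $T\ge1$. Let $\GG$ be the event that each of these processes, of rate $\nu$ say, has a centred version $\psi$ satisfying
\begin{equation}\label{eq:good}
|\psi[I]|\le\sqrt{L\nu|I|}+L\qquad\text{for all intervals }I\subseteq(0,T].
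\end{equation}
By Bernstein's inequality, a Poisson variable of mean $m$ differs from $m$ by more than $\sqrt{Lm}/2+L/8$ with probability at most $2e^{-L/8}$. Apply this to all intervals with integer endpoints in $[0,\lceil T\rceil]$. Any other interval consists of one of these and at most two pieces of unit intervals, and each piece contributes at most $1+\sqrt L/2+L/8$. As $L\ge8$, we get
\begin{equation}\label{eq:bad}
\PP(\GG^c)\le CT^2e^{-L/8}.
\end{equation}
On $\GG$ we also have
\begin{equation}\label{eq:amgm}
|\psi[I]|\le z\nu|I|+2L/z\qquad\text{for every }z\in(0,1].
\end{equation}

Let $\alpha_i$ be the centred arrival process of file $i$. Let $\omega_j$ be the sum of the $\alpha_r$ over the files owned by $j$, minus the centred clock of $j$. Let $B_j$ be the total queue length of the files owned by $j$, and let $B=\max_jB_j$. While $B_j>0$, every ring of clock $j$ reduces it. So $B_j[I]\le-\mu'_j|I|+\omega_j[I]$ on any interval during which $B_j$ is positive. Looking back to the last time $B_j$ vanished and using (\ref{eq:amgm}), we find that on $\GG$, from any initial state,
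\begin{equation}\label{eq:pinned}
B(t)\le\big(B(0)-\mu_*t/4\big)^++L'\quad(0\le t\le T),\qquad L'=\lceil C_2L\rceil .
\end{equation}

Say that a nonempty set $A\subseteq\HH$ \emph{leads} if all its queues are nonempty and $X_i/w_i>X_k/w_k$ for all $i\in A$ and $k\in\HH\setminus A$. Neither $C_2$ nor the constant $C_3$ in the next lemma depends on $K_1$, $K_2$ or $T$.

\begin{lemma}\label{lem:noise}
On $\GG$, from any initial state, there are functions $u_i$, $i\in\HH$, right continuous with left limits and with $|u_i|\le C_3L\beta_i$, such that $y_i=X_i-u_i$ has the following properties. Each sum $y(A)$ has jumps of size at most $2$. If $A$ leads at all times in $(s,t)$, where $I=(s,t]\subseteq(0,T]$, then
\[
y(A)[I]\le-\tfrac12\sigma'(A)|I|+C_3L+MB(s).
\]
\end{lemma}

\begin{proof}
Keep all centred processes constant after time $T$. For thick $i$ let
\[
\Pi_i=\alpha_i+\sum_{h\text{ thin}:\,p(h)=i}\alpha_h+\sum_{j:\,k(j)=i}\omega_j,\qquad T_i=K_0L\beta_i^2,
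\]
where the constant $K_0\ge1$ is chosen below. In order of increasing $\beta_i$ define
\[
V_i=\Pi_i+\sum_{h\text{ thick}:\,p(h)=i}G_h,\qquad G_i(t)=\frac1{T_i}\int_t^{t+T_i}V_i(v)\,dv,\qquad u_i=V_i-G_i .
\]
For thin $i$ put $u_i=0$. These functions look into the future, which is harmless because the argument is pathwise.

A moving average preserves a bound on increments. So (\ref{eq:good}) gives, by induction, $|V_i[I]|\le C(\sqrt{L|I|}+L)$, with $C$ independent of $K_0$. It follows that
\begin{equation}\label{eq:smooth}
|u_i|\le C\sqrt{K_0}\,L\beta_i,\qquad|G_i[I]|\le\frac{C|I|}{\sqrt{K_0}\,\beta_i}.
\end{equation}
The $G_i$ are continuous, and each Poisson process enters at most one $\Pi_i$. This proves the claim about jumps.

While $A$ leads, every server of $S_A$ serves a file of $\bar A$. Hence
\[
X(A)[I]\le X(\bar A)[I]+MB(s)\le-\sigma'(A)|I|+\Big(\sum_{i\in A}\alpha_i+\sum_{j\in S_A}\omega_j\Big)[I]+MB(s).
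\]
Put $\chi_i=\one\{i\in A\}-\one\{p(i)\in A\}$, which is nonzero only if $A$ separates $i$ and $p(i)$. The definitions give the identity
\[
\sum_{i\in A}\alpha_i+\sum_{j\in S_A}\omega_j=u(A)+\sum_{j\in S_A:\,k(j)\notin A}\omega_j+\sum_{i\text{ thin}}\chi_i\alpha_i+\sum_{i\text{ thick}}\chi_iG_i .
\]
The last three sums have at most $N+M$ terms in all. The increment of each term over $I$ is at most $\sigma'(A)|I|/(2N+2M)+CL$. For the first two sums, this follows from parts (i) and (ii) of Lemma~\ref{lem:forest} and from (\ref{eq:amgm}) with a small constant $z$. For the third, it follows from part (iii) and (\ref{eq:smooth}) once $K_0$ is large. Subtracting $u(A)[I]$ completes the proof.
\end{proof}

Suppose that $\HH\ne\emptyset$, and put
\[
\rho(t)=\max_{i\in\HH}X_i(t)/w_i,\qquad T=6w(\HH)/(\lambda\eps).
\]

\begin{lemma}\label{lem:barrier}
If $K_1$ is large enough, then on $\GG$, from any initial state with $B(0)\le L'$,
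\[
\rho(T)\le\max\{2,\,\rho(0)-1\}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:pinned}), $B\le2L'$ on $[0,T]$. Let $\Delta=C_3L+2ML'$. Take $K_1$, independently of $K_2$, so large that $|u_i|+\Delta+3\le\gamma w_i$ for all $i$. For $A\subseteq\HH$ and $i\in\HH$ define
\[
m_i(A)=\sum_{k<i,\ k\notin A}3^{-k}-\sum_{k<i,\ k\in A}3^{-k},\qquad\phi(A)=\sum_{i\in A}w_im_i(A).
\]
Then $|m_i(A)|\le1/2$. If $i\in A$ and $k\notin A$, the first term of $m_i(A)-m_k(A)$ is $+3^{-\min(i,k)}$, and the later terms add up to at most half of it in absolute value. Thus
\begin{equation}\label{eq:gap}
m_i(A)-m_k(A)\ge5\gamma\qquad(i\in A,\ k\in\HH\setminus A).
\end{equation}
By (\ref{eq:sep}), for all $A$ and $i$,
\begin{equation}\label{eq:marg}
\big|\phi(A\cup\{i\})-\phi(A\setminus\{i\})-w_im_i(A)\big|=2\cdot3^{-i}\sum_{k\in A,\ k>i}w_k\le\gamma w_i .
\end{equation}
Now let
\[
\tau(t)=\max\{1,\,\rho(0)+1-3t/T\},\qquad\Phi_A(t)=\sum_{i\in A}y_i(t)-\tau(t)w(A)-\phi(A).
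\]
We have $\Phi_\emptyset=0$, and $\Phi_A(0)\le0$ for all $A$. We claim that $\Phi_A<\Delta+3$ on $[0,T]$ for all $A$.

If not, let $t$ be the first time at which some $\Phi_A(t)\ge\Delta+3$, and let $s=\sup\{v<t:\Phi_A(v)\le0\}$. Since jumps are at most $2$, we have $s<t$ and $\Phi_A(s)\le2$. On $(s,t)$ we have $\Phi_A>0$, while $\Phi_{A'}<\Delta+3$ for every $A'$. Compare $A$ with $A\setminus\{i\}$ and with $A\cup\{k\}$ and use (\ref{eq:marg}). This gives, on $(s,t)$,
\[
\frac{X_i}{w_i}\ge\tau+m_i(A)-2\gamma>0\quad(i\in A),\qquad\frac{X_k}{w_k}\le\tau+m_k(A)+2\gamma\quad(k\in\HH\setminus A).
\]
By (\ref{eq:gap}), $A$ leads on $(s,t)$. Since $3w(A)/T\le\lambda\eps/2\le\sigma'(A)/2$, Lemma~\ref{lem:noise} gives $\Phi_A(t)\le\Phi_A(s)+\Delta\le\Delta+2$. This contradiction proves the claim.

Applying the claim to singletons at time $T$ gives $\rho(T)\le\tau(T)+1$, which is the assertion.
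\end{proof}

\begin{theorem}\label{thm:upper}
Under the Load Assumption, for every reference policy with finite mean queue lengths $q_i$ there is an index policy under which
\[
\Eb X_i\le C\ell\,q_i\ \text{ if $i$ is not a bridge},\qquad\Eb X_i\le C\ell\,(1+q_i)\ \text{ if $i$ is a bridge}.
\]
Consequently $R(\eps,0)\le C\ell$ if the cluster has no bridge, and $R(\eps,\delta)\le C\ell/\delta$ for every cluster and every $\delta\in(0,\mu_*/2]$.
\end{theorem}

\begin{proof}
We use the proposed policy. Consider first a pinned file $r$ with owner $j$. The process $B_j$ is dominated by the $M/M/1$ queue driven by the same arrivals and the same clock, whose load is at most $1/2$. A request for $r$ leaves by the end of the current busy period of that queue, which takes mean time at most $4/\mu_j$. By Little's law, $\Eb X_r\le C\Lambda_r\le Cq_r$.

Now suppose that $\HH\ne\emptyset$. Since $T\ge K_1L$, we may increase $K_1$ so that $\mu_*T/4\ge L'+1$. This fixes $K_1$, and then $T\le CL/\eps^2$. Let $\mathcal N$ be the number of arrivals in $(0,T]$. On $\GG$ we have $\mathcal N\le\Gamma-1$ for a deterministic number $\Gamma\le CT$. Define
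\[
\Psi=(\rho-2)^++\Gamma\,(B-L')^+ .
\]
We claim that $\Psi(T)\le(\Psi(0)-1)^+$ on $\GG$. If $B(0)\le L'$, this follows from Lemma~\ref{lem:barrier} and (\ref{eq:pinned}). If $B(0)>L'$, then by (\ref{eq:pinned}) the second term of $\Psi$ falls by at least $\Gamma$, while the first rises by at most $\mathcal N$. This proves the claim. So in all cases
\[
\Psi(T)\le(\Psi(0)-1)^++\Xi,\qquad\Xi=\big(1+(\Gamma+1)\mathcal N\big)\one_{\GG^c}.
\]
By (\ref{eq:bad}) and the Cauchy--Schwarz inequality,
\[
\E\Xi^2\le CT^5e^{-L/16}\le CL^5\eps^{-10}e^{-L/16}.
\]
Choose $K_2$ so that this is at most $1/4$ for all $\eps\le1/2$. Then also $\E\Xi\le1/4$, because $\Xi\le\Xi^2$.

The same argument applies to each window $(t,t+T]$, with a variable $\Xi$ independent of $X(t)$. Therefore
\[
\E\Psi(t+T)^2\le\E\Psi(t)^2-\tfrac32\E\Psi(t)+\tfrac54 .
\]
Integrating over $t$ gives $\Eb\Psi\le1$. Hence $\Eb X_i\le3w_i\le C\ell(1+q_i)$ for all $i\in\HH$. If $i\in\HH$ is not a bridge, then $q_i>\lambda/(2N)$, so $1+q_i\le Cq_i$. This proves the first assertion.

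For the second, a file of rate zero has an empty queue, and a file of rate at least $\delta$ has $q_i\ge\delta$ by Lemma~\ref{lem:balance}. For linear costs, $\sum_if_i(q_i)$ is at most $N$ times the cost of the reference policy. Take the infimum over reference policies.
\end{proof}

\section{The Exact Exponent for the W Cluster}\label{sec:W}

On a cluster with a bridge, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine $R(\eps,\delta)$ up to a factor $C\ell$ whenever $\delta\ge\sqrt{\eps\ell}$. On the smallest such cluster we can remove the restriction on the rates.

\begin{theorem}\label{thm:W}
For the W cluster with two identical servers and all $\eps\in(0,1/2]$,
\[
\frac{c}{\sqrt{\eps\log(1/\eps)}}\le R(\eps,0)\le\frac{C\log(1/\eps)}{\sqrt\eps}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound, rescale time so that both servers have capacity $1$. Put $\delta=\Lambda_r$, $\sigma_a=1-\Lambda_a$ and $\sigma_b=1-\Lambda_b$, and assume by symmetry that $\sigma_a\ge\sigma_b$. The Load Assumption gives $\sigma_b\ge\eps$ and $\sigma_a+\sigma_b-\delta\ge2\eps$. By comparison with $M/M/1$ queues, every policy has
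\[
q_a\ge\Lambda_a/\sigma_a,\qquad q_b\ge\Lambda_b/\sigma_b,\qquad q_r\ge\delta/2 .
\]
Only $r$ is a bridge, so Theorem~\ref{thm:upper} settles the case $\delta\ge\sqrt\eps/4$. Assume that $\delta<\sqrt\eps/4$, and let server $1$ always prefer $r$. Then $X_r$ is dominated by an $M/M/1$ queue of load $\delta<1/4$. So $\Eb X_r\le2\delta$ and $\Eb X_r^2\le C$.

\medskip\noindent\textbf{Case 1: $\sigma_a\ge2\delta$.} Let server $2$ always prefer $b$. Then $\Eb X_b=\Lambda_b/\sigma_b$. Any service that server $2$ gives to $r$ can only shorten the queues at server $1$. So the formula for a preemptive priority queue gives
\[
\Eb X_a\le\frac{\Lambda_a}{(1-\delta)(\sigma_a-\delta)}\le\frac{3\Lambda_a}{\sigma_a}.
\]
The ratio is bounded by a constant in this case.

\medskip\noindent\textbf{Case 2: $\sigma_a<2\delta$.} Now every policy has $q_a,q_b\ge1/\sqrt\eps$, so it suffices to achieve $\Eb X_a,\Eb X_b\le C\ell/\eps$. Put $n=\lceil6/\eps\rceil$, and let server $2$ prefer $r$ exactly when $X_b<n$. This is an index policy, with $W_{b2}(x)=x$ and $W_{r2}=n-1/2$. The process $(X_b-n+1)^+$ is dominated by an $M/M/1$ queue of load at most $1-\eps$. Thus $\Eb X_b\le C/\eps$, and $\Eb(X_b-n')^+\le1$ for $n'=n+\lceil\ell/\eps\rceil$.

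Let $v(x)=\min\{x/n,1\}$ and
\[
V=X_a+\sum_{x=1}^{X_b}v(x)+\frac{1+v(X_b)}2X_r+\frac{X_r^2}{n}.
\]
Write $v=v(X_b)$, and weight the files $a,b,r$ by $1$, $v$ and $(1+v)/2$. If $X_a>0$, the weighted service rate is $1+v$, whether neither server, server $1$ alone, or both servers work on $r$. The weighted drift is then
\[
-(1-v)(\sigma_a-\delta/2)-v(\sigma_a+\sigma_b-\delta)\le-\eps .
\]
Changes of $v$ add at most $(1+X_r)/n$ to $\LL V$, and $\LL X_r^2\le2-X_r$. Therefore
\[
\LL V\le-\eps+3/n+\one\{X_a=0\}\le-\eps/2+\one\{X_a=0\}.
\]
Let $\tilde V=(V-n')^+$. The jumps of $V$ are at most $C(1+X_r)$, and $\tilde V\le(X_b-n')^++X_r+X_r^2$ when $X_a=0$. Hence
\[
\LL\tilde V^2\le2\tilde V\LL V+C(1+X_r)^2\le-\eps\tilde V+2(X_b-n')^++C(1+X_r)^2 .
\]
By (\ref{eq:drift}), $\Eb\tilde V\le C/\eps$. So $\Eb X_a\le n'+C/\eps\le C\ell/\eps$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

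On a cluster with a bridge, no choice of monotone indices with fixed tie-breaking turns the scheme of \cite{PBK} into a constant factor approximation. For linear costs the worst-case loss is at least $\eps^{-1/2}$ up to a logarithm, and this exponent is exact on the W cluster with identical servers. Without a bridge, suitable indices lose at most a logarithmic factor for linear costs. In our hard instances the advantage is obtained by a distributed policy whose servers split their capacity, so this is the feature of the scheme that seems most worth changing.

Several questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:upper} is needed, or whether a larger cluster with arrival rates below $\sqrt\eps$ can have an exponent above $1/2$. The constants in Theorem~\ref{thm:upper} grow rapidly with the size of the cluster, and its weights are built from the mean queue lengths of a reference policy. It therefore shows what index policies can achieve, and a practical way to tune them is still to be found.

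\begin{thebibliography}{99}

\bibitem{ABL} Y.-C. Akchen, S. A. Bozkurt and C.-A. Lin, Recommending services to congestion-averse customers: near-optimal and constant-factor approximation algorithms, arXiv:2609.30812, 2026.

\bibitem{BW} S. L. Bell and R. J. Williams, Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy, \emph{Ann. Appl. Probab.} 11 (2001), 608--649.

\bibitem{Borkar} V. S. Borkar, Convex analytic methods in Markov decision processes, in \emph{Handbook of Markov Decision Processes}, Kluwer, 2002.

\bibitem{ES} A. Eryilmaz and R. Srikant, Asymptotically tight steady-state queue length bounds implied by drift conditions, \emph{Queueing Systems} 72 (2012), 311--359.

\bibitem{GMS} S. Guha, K. Munagala and P. Shi, Approximation algorithms for restless bandit problems, arXiv:0711.3861.

\bibitem{KAJS} S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai, On learning the $c\mu$ rule in single and parallel server networks, arXiv:1802.06723, 2018.

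\bibitem{MS} A. Mandelbaum and A. L. Stolyar, Scheduling flexible servers with convex delay costs: heavy-traffic optimality of the generalized $c\mu$-rule, \emph{Oper. Res.} 52 (2004), 836--855.

\bibitem{Oke} O. Okechukwu, Local decisions, diffusive influence, and lower bounds for graphical balanced allocation, arXiv:2609.38726, 2026.

\bibitem{PBK} S. Pattathil, V. S. Borkar and G. S. Kasbekar, Distributed server allocation for content delivery networks, arXiv:1710.11471, 2017.

\bibitem{SVK} S. Saghafian, M. P. Van Oyen and B. Kolfal, The ``W'' network and the dynamic control of unreliable flexible servers, \emph{IIE Transactions} 43 (2011), 893--907.

\bibitem{SV} S. Saghafian and M. H. Veatch, A $c\mu$ rule for two-tiered parallel servers, \emph{IEEE Trans. Automat. Control}, doi:10.1109/TAC.2015.2454771.

\bibitem{SdV} V. Shah and G. de Veciana, Performance evaluation and asymptotics for content delivery networks, \emph{Proc. IEEE INFOCOM}, 2014.

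\bibitem{Stolyar} A. L. Stolyar, MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic, \emph{Ann. Appl. Probab.} 14 (2004), 1--53.

\bibitem{Weber} R. R. Weber and G. Weiss, On an index policy for restless bandits, \emph{J. Appl. Probab.} 27 (1990), 637--648.

\bibitem{Whittle} P. Whittle, Restless bandits: activity allocation in a changing world, \emph{J. Appl. Probab.} 25A (1988), 287--298.

\bibitem{YXT} Z. Yu, Y. Xu and L. Tong, Deadline scheduling as restless bandits, arXiv:1610.00399, 2016.

\end{thebibliography}

\end{document}
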